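# A DIRECT CONVERGENCE PROOF FOR THE PIECEWISE-LINEAR TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Meyer's theorem that, for a continuously differentiable convex objective and linear constraints, every accumulation point of the piecewise-linear trust region algorithm is optimal. The proof uses one lemma, a consequence of the mean value theorem. It examines a single iteration at each nearby iterate, namely the last whose radius is at least a prescribed number. Whether that iteration is accepted or rejected, it yields an approximate optimality condition, and the theorem follows by taking limits. For objectives containing maxima or absolute values of continuously differentiable functions, the same argument gives stationarity, and it gives optimality if the objective is convex.

## 1. Introduction

The problem of interest is

$$\text{(NLP)}\qquad \min_x\ f(x)\quad \text{s.t.}\quad x\in X:=\{x\in\Re^n \mid Ax\le b\},$$

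where $f$ is convex on $X$ and continuously differentiable on an open set $\Omega\supset X$. Algorithm PLTR of [Meyer 85], which descends from the successive linear programming method of [Zhang, et al 84], minimizes a separable piecewise-linear interpolant of $f$ over a trust region at each iteration. (The interpolation points need not be feasible. As is implicit in [Meyer 85], $f$ must be defined wherever it is sampled.) Meyer's main theorem is that all accumulation points of the iterates solve (NLP). We prove it in full, without assuming that $\nabla f$ is Lipschitz or that the iterates are bounded.

Meyer's proof, the only one we have seen for this algorithm, uses six lemmas to show that small steps are accepted uniformly near a non-optimal point. It then bounds the radii from below and derives a contradiction. (A variant of the method appears in [Chen and Meyer 88], whose proof we have not examined.) Analyses of other trust region methods also depend on controlling the accepted radii. See [Martínez and Santos 95] for a method that likewise resets the radius, and [Manns 24] and [Rieussec and Bastin 26] for recent general treatments.

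The proof below never needs to know that a step is accepted. We follow the shrinking radii at an iterate only down to a level $\varepsilon$ of our own choosing, and use whichever outcome occurs there.

The ingredients have precedents. Comparing the objective, the interpolant and the linearization is the idea of Lemma 1 of [Meyer 85]. That a rejected step bounds a measure of stationarity is the contrapositive of a standard trust region estimate [Conn, et al 00, Theorem 6.4.2], and is a basic tool in direct search [Kolda, et al 06]. The alternative between a long accepted step and a short rejected one comes from backtracking line searches ([Armijo 66]; see also [Burke and Engle 18, Theorem 4.1]). Our contribution is to combine these into one inequality in which $\varepsilon$ is free. Sections 2 and 3 contain the complete proof, and section 4 treats non-differentiable terms.

## 2. Slopes of the piecewise-linear approximation

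Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $e^j$ is the $j$th unit vector. For a *center* $x\in X$ and a *radius* $\alpha>0$, put

$$D:=\{d\mid x+d\in X,\ \|d\|\le\alpha\},\qquad h(d):=f(x+d)-f(x),\qquad h_L(d):=\nabla f(x)d.$$

For each $j$, take a finite grid that contains $0$, has gaps of at most $\alpha$, and spans the values of $d_j$ on $D$. Let $\tilde s_j$ be the piecewise-linear interpolant of $t\mapsto h(te^j)$ on this grid. Meyer's approximation of $h$ is

$$\tilde h(d):=\sum_{j=1}^n\tilde s_j(d_j).$$

Let $d^*$ be any minimizer of $\tilde h$ on $D$. The *linear*, *predicted* and *realized* decreases are

$$L:=-\min_D h_L,\qquad P:=-\tilde h(d^*),\qquad R:=-h(d^*).$$

Since $0\in D$, we have $L\ge0$ and $P\ge0$. For a closed cube $C\subset\Omega$, let $I_j$ be the interval of values taken by $\partial f/\partial x_j$ on $C$, and let $\omega(C)$ be the sum of the lengths of $I_1,\dots,I_n$.

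**Lemma:** If $C$ contains all points within distance $2\alpha$ of $x$, then

$$L-P\le\alpha\,\omega(C)\qquad\text{and}\qquad P-R\le\alpha\,\omega(C).$$

**Pf:** For $d\in D$, each of $h_L(d)$, $h(d)$ and $\tilde h(d)$ can be written as $\sum_j v_jd_j$ with $v_j\in I_j$. For $h_L$ this is the definition, and for $h$ it is the mean value theorem. For $\tilde h$, note that $\tilde s_j(0)=0$, and that for $d_j\ne0$ the quotient $\tilde s_j(d_j)/d_j$ is a weighted average of the slopes of the segments met between $0$ and $d_j$. These segments have their endpoints in $[-2\alpha,2\alpha]$, so their slopes lie in $I_j$, again by the mean value theorem.

Hence any two of the three functions differ by at most $\alpha\,\omega(C)$ on $D$. This bounds both $L-P=\min_D\tilde h-\min_D h_L$ and $P-R=h(d^*)-\tilde h(d^*)$. ∎

The corresponding estimates in [Meyer 85] pass through a fourth function and a quoted $O(\alpha^2)$ interpolation bound, Lemma 1(c) there. That bound needs more smoothness than is assumed: for $f(t)=|t|^{3/2}$, center $0$ and grid $\{-\alpha,0,\alpha\}$, the error at $\alpha/2$ is $(2^{-1}-2^{-3/2})\alpha^{3/2}$. Working with slopes avoids it.

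## 3. Convergence of the trust region algorithm

We state Meyer's algorithm with the denominators of its two ratio tests cleared.

**Algorithm PLTR**

The data are $x^1\in X$, $m>1$, $0<\alpha'\le\alpha_1$ and $0<\rho_0<\rho_1<\rho_2<1$. For $i=1,2,\dots$:

(1) Compute $d^*,L,P,R$ for the center $x^i$ and the radius $\alpha_i$.

(2) If $P\le\rho_0L$ or $R\le\rho_0P$, *reject* the step: $x^{i+1}=x^i$ and $\alpha_{i+1}=\alpha_i/m$.

(3) If not, *accept* it: $x^{i+1}=x^i+d^*$ and $\alpha_{i+1}=\max\{\gamma\alpha_i,\alpha'\}$. Here $\gamma=1/m$ if $R/P\le\rho_1$, $\gamma=m$ if $R/P\ge\rho_2$, and $\gamma=1$ in the remaining case.

These tests agree with the original ones when $L>0$. When $L=0$ the original ratio $P/L$ is undefined, but then $x^i$ is already optimal and the form above stays at $x^i$.

**Theorem:** Let $f$ be convex on $X$ and continuously differentiable on an open set $\Omega\supset X$. Then every accumulation point $\bar x$ of a sequence produced by Algorithm PLTR solves (NLP).

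**Pf:** The iterates are feasible and $X$ is closed, so $\bar x\in X$. Accepted steps have $R>0$, so $f(x^i)$ is non-increasing, and therefore $f(x^i)\ge f(\bar x)$ for all $i$.

Fix $y\in X$ with $\|y-\bar x\|<1$. Let $0<\varepsilon\le\min\{1,\alpha'\}$ be small enough that the cube $C_\varepsilon:=\{z\mid\|z-\bar x\|\le3m\varepsilon\}$ lies in $\Omega$. Let $x$ be any iterate so close to $\bar x$ that $\|x-\bar x\|\le\varepsilon$ and $\|y-x\|\le1$.

The radii tried at $x$ start at or above $\alpha'$ and are divided by $m$ at each rejection. So there is a *last iteration at $x$ with radius $\alpha\ge\varepsilon$*. At that iteration $\varepsilon(y-x)\in D$, whence

$$\varepsilon\,\nabla f(x)(x-y)\le L. \tag{3.1}$$

If the step is accepted, then

$$\rho_0^2L<\rho_0P<R\le f(x)-f(\bar x). \tag{3.2}$$

If it is rejected, then $\alpha<m\varepsilon$ by the choice of the iteration, and the Lemma applies to $C_\varepsilon$ because $\varepsilon+2\alpha<3m\varepsilon$. Either $P\le\rho_0L$, which gives $(1-\rho_0)L\le L-P$, or else $P>\rho_0L$ and $R\le\rho_0P$, which gives $\rho_0(1-\rho_0)L<(1-\rho_0)P\le P-R$. Either way, the Lemma yields

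$$\rho_0(1-\rho_0)L\le m\varepsilon\,\omega(C_\varepsilon). \tag{3.3}$$

The right sides of (3.2) and (3.3) are non-negative. Thus, whatever the outcome,

$$\nabla f(x)(x-y)\ \le\ \frac{f(x)-f(\bar x)}{\rho_0^2\,\varepsilon}+\frac{m\,\omega(C_\varepsilon)}{\rho_0(1-\rho_0)}. \tag{3.4}$$

Let $x\to\bar x$ through iterates, with $\varepsilon$ fixed; the first term on the right tends to $0$. Then let $\varepsilon\to0$; the second term tends to $0$ because $\nabla f$ is continuous. By convexity,

$$f(y)-f(\bar x)\ge\nabla f(\bar x)(y-\bar x)\ge0.$$

So $\bar x$ is a local, and hence a global, minimizer of the convex function $f$ on $X$. ∎

The proof may be compared step by step with that of [Meyer 85]. Lemma 2 there is reduced to the inclusion $\varepsilon(y-x)\in D$. Lemmas 3, 4 and 6, and the analog of Lemma 6 needed for the first ratio test, give way to the rearrangement of step (2) that leads to (3.3). Lemma 5, on continuity of the subproblem's optimal value, has no counterpart, so the grids at different iterations may be unrelated. The usual case distinctions of trust region theory are also absent. We do not ask whether the accepted steps are finite or infinite in number, or whether their radii tend to zero, and there is no passage from a $\liminf$ to a limit.

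Meyer gives a second version of the algorithm, which skips the test $P\le\rho_0L$ when $P$ exceeds a tolerance $\tau>0$. The proof covers it as well. The values $f(x^i)$ are still non-increasing, and a rejection still implies one of the inequalities of step (2). Once $f(x)-f(\bar x)\le\rho_0\tau$, an accepted step has $\rho_0P<R\le\rho_0\tau$, so no test was skipped and (3.2) holds.

Meyer's hypothesis could also be read as saying that $f$ is convex on an open convex set $\Omega\supset X$ but differentiable only at points of $X$. In that case let $I_j$ be the smallest closed interval containing the $j$th components of all subgradients at points of $C$. For $u,v\in C$, the subgradient inequalities at $u$ and $v$ give $f(v)-f(u)=w(v-u)$, where $w$ is a convex combination of a subgradient at $u$ and one at $v$. This replaces the mean value theorem. If a convex function is differentiable at $\bar x$, its subgradients at points tending to $\bar x$ tend to $\nabla f(\bar x)$ [Rockafellar 70, Corollary 24.5.1 and Theorem 25.1]. Thus $\omega(C_\varepsilon)\to0$, and the rest of the proof is unchanged.

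## 4. Objective functions with maximum and absolute value terms

Sections 4 and 5 of [Meyer 85] outline extensions to non-differentiable terms. When the inner functions are continuously differentiable, both fit the composite form of [Fletcher 82] and [Yuan 85]:

$$f(x)=\phi(c(x)),\qquad c=(c_1,\dots,c_p),$$

with $\phi:\Re^p\to\Re$ convex and Lipschitz. This form includes every finite sum of continuously differentiable functions, their finite maxima, and their absolute values. Keep $h$ as before, and set

$$h_L(d):=\phi\big(c(x)+c'(x)d\big)-f(x),\qquad \tilde h(d):=\phi\big(c(x)+a(d)\big)-f(x).$$

Each $a_k(d)$ may be the linear approximation $\nabla c_k(x)d$, the separable approximation $\sum_j[c_k(x+d_je^j)-c_k(x)]$, or the piecewise-linear approximation of section 2 formed from $c_k$. The quantities $d^*,L,P,R$ and the algorithm are defined from these functions as before.

**Corollary:** Let $\phi$ be convex with Lipschitz constant $K$, and let $c$ be continuously differentiable on an open set containing $X$. Then every accumulation point $\bar x$ of a sequence produced by the algorithm is stationary, in the sense that

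$$\phi\big(c(\bar x)+c'(\bar x)(y-\bar x)\big)\ge f(\bar x)\qquad\text{for all }y\in X. \tag{4.1}$$

If $f$ is convex on $X$, then $\bar x$ minimizes $f$ on $X$.

**Pf:** Define $\omega_k(C)$ from $c_k$ as in section 2. The proof of the Lemma shows that $c_k(x+d)-c_k(x)$, $\nabla c_k(x)d$ and $a_k(d)$ differ pairwise by at most $\alpha\,\omega_k(C)$ on $D$. (For the separable approximation, apply the mean value theorem to each summand.) Hence the Lemma holds with $\omega:=K\max_k\omega_k$.

Since $h_L$ is convex and $h_L(0)=0$, inequality (3.1) becomes

$$-\varepsilon h_L(y-x)\le-h_L(\varepsilon(y-x))\le L.$$

Thus (3.4) holds with left side $f(x)-\phi(c(x)+c'(x)(y-x))$, which is continuous in $x$. The same two limits give (4.1) for $\|y-\bar x\|<1$. The left side of (4.1) is convex in $y$ and equals $f(\bar x)$ at $y=\bar x$, so (4.1) holds on all of $X$.

Now let $f$ be convex on $X$, take $y\in X$, and put $z:=\bar x+t(y-\bar x)$ with $0<t\le1$. By (4.1) at $z$,

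$$t\,[f(y)-f(\bar x)]\ \ge\ f(z)-f(\bar x)\ \ge\ -K\,\|c(z)-c(\bar x)-c'(\bar x)(z-\bar x)\|.$$

The last expression is $o(t)$. Dividing by $t$ and letting $t\to0$ gives $f(y)\ge f(\bar x)$. ∎

## References

L. Armijo: "Minimization of functions having Lipschitz continuous first partial derivatives", *Pacific Journal of Mathematics*, 16, 1-3, 1966.

J. V. Burke and A. Engle: "Line search and trust-region methods for convex-composite optimization", arXiv:1806.05218, 2018.

R.-J. Chen and R. R. Meyer: "Parallel optimization for traffic assignment", *Mathematical Programming*, 42, 327-345, 1988.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint: *Trust-Region Methods*, SIAM, 2000.

R. Fletcher: "A model algorithm for composite nondifferentiable optimization problems", *Mathematical Programming Study*, 17, 67-76, 1982.

T. G. Kolda, R. M. Lewis, and V. Torczon: "Stationarity results for generating set search for linearly constrained optimization", *SIAM Journal on Optimization*, 17, 943-968, 2006.

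P. Manns: "Convergence of trust-region algorithms in metric spaces", arXiv:2412.11991, 2024.

J. M. Martínez and S. A. Santos: "A trust-region strategy for minimization on arbitrary domains", *Mathematical Programming*, 68, 267-301, 1995.

R. R. Meyer: "Trust region methods for piecewise-linear approximation", University of Wisconsin-Madison Computer Sciences Technical Report #626, 1985.

J. Rieussec and F. Bastin: "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202, 2026.

R. T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

Y. Yuan: "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Mathematical Programming*, 31, 220-228, 1985.

J. Zhang, N. H. Kim, and L. Lasdon: "An improved successive linear programming algorithm", University of Texas Graduate School of Business Working Paper 84/85-3-2, 1984.
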